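# NEAR-DUPLICATE SEARCH FOR EUCLIDEAN GRAPHS UNDER THE BOTTLENECK DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous invariants let us compare two Euclidean graphs, but comparing a new graph with every entry of a large database is slow. We show how to avoid this scan for the bottleneck distance on vertices and edges, minimized over rigid motions. Fix a dimension $n$, a constant $\rho>0$ and a threshold $r$. Any $N$ graphs on $m$ unordered vertices in $\mathbb R^n$ can be indexed deterministically in time and space $N^{1+\rho}\mathrm{poly}(m)$ on a real RAM. A query takes time $\mathrm{poly}(m)\log N$ plus the output time. It returns every graph within distance $r$ and only graphs within distance $O(r\log m\log\log m)$. To our knowledge, no index with polynomial space, sublinear query time and a subpolynomial factor was known even for planar point clouds without motions.

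Two lower bounds hold already in the plane. Decision trees of polynomial size and small depth, with concisely described tests, need the factor $\Omega(\log m)$. Polynomially many Lipschitz descriptors, chosen independently of the database and compared in the maximum norm, have distortion $\Omega(\sqrt{m/\log m})$.

## 1 MOTIVATIONS FOR SEARCHING IN SPACES OF EUCLIDEAN GRAPHS

Molecules, frameworks and road maps are often stored as *Euclidean graphs*: finitely many distinct unordered points in $\mathbb R^n$, some pairs of which are joined by straight segments. Their coordinates depend on an arbitrary frame and contain noise. A database of such graphs should be able to tell whether a new structure is a slightly perturbed copy of an old one.

Anonymous (n.d.) asks for invariants of Euclidean graphs that are complete, Lipschitz continuous and computable in polynomial time. The first application in that paper is the detection of near-duplicates among the 130,808 molecules of QM9. A vector of sorted distances is compared in the maximum norm for 873,527,974 pairs, and the closest pairs are passed to stronger invariants. This cost is quadratic in the size of the database, however fast one comparison may be.

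We measure similarity directly by the displacement of vertices and edges. A *rigid motion* is an orientation-preserving isometry of $\mathbb R^n$.

**Definition 1.1** (rigid bottleneck distance). Graphs $G,G'\subset\mathbb R^n$ are *$\varepsilon$-matched* if there are bijections $V(G)\to V(G')$ and $E(G)\to E(G')$ that move every vertex, and both endpoints of every edge in a suitable order, by at most $\varepsilon$. The *rigid bottleneck distance* $d(G,G')$ is the least $\varepsilon$ for which $G$ becomes $\varepsilon$-matched with $G'$ after a rigid motion. It is infinite if the numbers of vertices or edges differ.

Matchings can be composed, so $d$ satisfies the triangle inequality. It vanishes exactly on graphs related by a rigid motion. Moving all vertices by at most $\varepsilon$ gives a graph at distance at most $\varepsilon$. The two bijections need not be compatible. However, if the vertices of $G'$ are more than $2\varepsilon$ apart, they necessarily form a graph isomorphism.

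**Problem 1.2.** *Given $r>0$ and $N$ graphs on $m$ vertices in $\mathbb R^n$, for a fixed $n$, build an index that answers every query graph $Q$ under the following conditions, with a factor $c$ as small as possible.*

***(a) No false negatives:*** *every stored $G$ with $d(Q,G)\le r$ is reported.*

***(b) Controlled false positives:*** *every reported $G$ has $d(Q,G)\le cr$.*

***(c) Construction:*** *the index is built in time polynomial in $m$ and nearly linear in $N$.*

***(d) Search:*** *apart from the output, the query time is polynomial in $m$ and logarithmic in $N$.*

Our main result, Theorem 4.2, solves Problem 1.2 with $c=O(\log m\log\log m)$ and construction time $N^{1+\rho}\mathrm{poly}(m)$ for any fixed $\rho>0$. It needs no assumptions on genericity, vertex degrees, diameter or separation of vertices.

Section 2 reviews past work. Section 3 treats point clouds, and section 4 adds edges and rigid motions. Section 5 shows that our factor is within $O(\log\log m)$ of the optimum for decision trees, and that no short fixed vector of descriptors has a comparable distortion. The proofs are in the appendices.

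## 2 PAST WORK ON SEARCHING AMONG CLOUDS AND GRAPHS

A *cloud* is a finite multiset of points. The *bottleneck distance* $W_\infty(X,Y)$ between clouds of $M$ points is the minimum, over bijections $X\to Y$, of the largest displacement.

**Comparing two objects.** Efrat et al. (2001) compute $W_\infty$ by geometric matching. Goodrich et al. (1999) align point sets by using extremal tuples, and Lemma B.1 follows their idea. Widdowson & Kurlin (2023) and Anonymous (n.d.) build Lipschitz invariants of clouds and graphs. These results concern one pair at a time.

**Searching under other distances.** Indyk (2001) gave a deterministic search tree for the maximum norm on $\mathbb R^k$ with the factor $O(\log\log k)$. Andoni et al. (2008) proved a matching bound for decision trees through an isoperimetric inequality. We use Indyk's splitting rule and their passage from isoperimetry to tree size. Andoni et al. (2018) develop data-dependent partitions in general metric spaces.

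Farach-Colton & Indyk (1999) search under the Hausdorff distance by embedding it into the maximum norm. That distance ignores how many points lie in a region. It can replace $W_\infty$ at thresholds well below the spacing of the points, but not in general. The Earth Mover's Distance has embeddings suitable for search (Charikar, 2002; Indyk & Thaper, 2003), but replacing a maximum by a sum loses a factor of $M$.

**Searching under the bottleneck distance.** The closest result known to us is by Fasy et al. (2018). They obtain a constant factor for persistence diagrams by storing all roundings to a grid, which takes space exponential in the number of points. Diagrams of unbounded size have no coarse embedding into a Hilbert space (Bubenik & Wagner, 2020).

**Tools.** Leighton & Shor (1989) and Laczkovich (1992) obtain short matchings to a uniform grid by bounding the discrepancy of every region by its perimeter. We need a weighted version for arbitrary clouds that tests only polynomially many regions. These regions come from the decomposition trees of Räcke (2008), which form a congestion approximator in the sense of Sherman (2013).

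Our lower bounds use recursive series-parallel networks related to diamond graphs (Gupta et al., 2004), the coupling method of Marton (1986) and Talagrand (1996), and a counting argument in the spirit of Bollobás et al. (2008).

## 3 SEARCH TREES FOR CLOUDS UNDER THE BOTTLENECK DISTANCE

In this section, $\mathbb R^D$ has the maximum norm. The bottleneck distance is hard to index because it is not local, as the following example shows.

**Example 3.1** (conveyor). Let $X,Y$ be clouds on consecutive sites of a line with unit spacing. Suppose that $Y$ is obtained from $X$ by relocating at most $p$ points, and that every site holds at least $p$ points in both clouds. The cumulative counts of $X$ and $Y$ differ by at most $p$, so matching in sorted order gives $W_\infty(X,Y)\le1$.

Thus a surplus travels arbitrarily far through an occupied region at cost 1. To cross an empty gap, it must pay the width of the gap.

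By Hall's theorem, $W_\infty(X,Y)$ is small exactly when every region holds no more points of $X$ than its small neighborhood holds points of $Y$. There are exponentially many relevant regions. We show that polynomially many suffice if they are adapted to a reference cloud.

**Definition 3.2** (agreement on cells). For $s>0$, identify $y\in\mathbb Z^D$ with the *cell* $s(y+[0,1)^D)$. For $A\subset\mathbb Z^D$, let $X(A)$ count the points of a cloud $X$ in the cells of $A$. Let $A^{+j}$ consist of all $y\in\mathbb Z^D$ within distance $j$ of $A$. Clouds $X,Y$ *agree on $A$* if
$$X(A)\le Y(A^{+1})\quad\text{and}\quad Y(A)\le X(A^{+1}).$$

All running times refer to a real RAM with square roots and the floor function. We assume that $m,M\ge4$ and $N\ge2$. Implied constants and polynomials may depend on the dimension and on $\rho$.

**Theorem 3.3** (few Hall conditions suffice). *Fix $D$. Given $s>0$ and a cloud $R\subset\mathbb R^D$ of $M$ points, one can compute in time $\mathrm{poly}(M)$ a family $\mathcal A(R)$ of finite sets of cells with the following property. Let clouds $X,Y$ of $M$ points agree with $R$ on every single cell, and with each other on every $A\in\mathcal A(R)$. Then $W_\infty(X,Y)=O(s\log M)$.*

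**Definition 3.4** (search tree). An *$(r,c)$-search tree* for a list of objects in a metric space is a binary tree with a yes/no *test* on the query at each internal node. The leaf reached by a query determines its answer. For every query, the answer must contain all stored objects within distance $r$, and only stored objects within distance $cr$.

**Theorem 3.5** (search among clouds). *Fix $D$ and $0<\rho\le1$. For any $r>0$, any $N$ clouds of $M$ points in $\mathbb R^D$ have an $(r,c)$-search tree for $W_\infty$ with $c=O(\log M\log\log M)$. It is built deterministically in time and space $N^{1+\rho}\mathrm{poly}(M)$. A query takes time $\mathrm{poly}(M)\log N$ plus the length of the answer.*

At each node, we take the reference $R$ from the database and express the conditions of Theorem 3.3 through 1-Lipschitz functions. Either one of these functions splits the database efficiently, or half of the database has a small diameter.

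Persistence diagrams have a version of the bottleneck distance in which points may also be matched to the diagonal.

**Corollary 3.6** (search among persistence diagrams). *Let $U\ge1$ be an integer. Theorem 3.5 holds for persistence diagrams with at most $M$ points in $[0,Ur]^2$, with $M$ replaced by $MU$ in all bounds.*

## 4 SEARCH TREES FOR EUCLIDEAN GRAPHS UNDER RIGID MOTION

Our index keeps all edges together in one coordinate frame. The next example explains why we do not index the Simplexwise Centered Distribution (SCD) of Anonymous (n.d.).

**Example 4.1** (edges seen from one vertex at a time). Delete three sides of a regular 9-gon to leave paths with $1,2,3$ edges in counterclockwise order. Do the same with the order $1,3,2$. No rigid motion of $\mathbb R^2$ relates these two graphs, so $d>0$.

In the plane, the SCD with signed distances records, for each vertex $p$, the vertex set as seen from $p$ and the edges incident to $p$. Each graph has three first, three inner and three last vertices of paths, so the two SCDs coincide. Hence the completeness stated in Theorem 4.4(a) of that paper fails for signed distances. None of our proofs uses that theorem.

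**Theorem 4.2** (search among Euclidean graphs). *Fix $n$ and $0<\rho\le1$. Let $r>0$, and consider any $N$ Euclidean graphs on $m$ vertices in $\mathbb R^n$.*

***(a)*** *These graphs have an $(r,c)$-search tree for the rigid bottleneck distance with*
$$c=O(\log m\log\log m).$$
*It is built deterministically in time and space $N^{1+\rho}\mathrm{poly}(m)$. A query that reports $J$ graphs takes time $(\log N+J)\,\mathrm{poly}(m)$.*

***(b)*** *In time $(N^{1+\rho}+J)\,\mathrm{poly}(m)$, one can list $J$ pairs of stored graphs that include all pairs at distance at most $r$ and only pairs at distance at most $cr$.*

Storing mirror images as well gives the same result for all isometries.

## 5 LOWER BOUNDS AND A DISCUSSION OF SIGNIFICANCE

A common approach converts every graph into a vector once and then searches among the vectors. Call a real function of graphs a *Lipschitz descriptor* if it is invariant under rigid motion and changes by at most $\varepsilon$ when all vertices move by at most $\varepsilon$. Half of the $i$-th smallest pairwise distance is an example. We impose no condition on how a descriptor is computed.

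**Theorem 5.1** (fixed descriptors lose a polynomial factor). *There is an absolute constant $C$ with the following property. For any $k$ Lipschitz descriptors $F_1,\dots,F_k$ of graphs on $m$ vertices in $\mathbb R^2$, there are edgeless graphs $G,G'$ on $m$ vertices with $d(G,G')>0$ and*
$$\max_a|F_a(G)-F_a(G')|\le C\sqrt{\frac{\log(km)}{m}}\;d(G,G').$$

A fixed vector therefore needs $\exp(m/\mathrm{polylog}\,m)$ coordinates to have polylogarithmic distortion in the maximum norm. Theorem 4.2 escapes this bound by choosing its tests from the data. The next result limits what such a choice can achieve.

**Theorem 5.2** (search trees lose a logarithmic factor). *There is an absolute constant $\gamma>0$ with the following property. Let $b\ge36$ be an integer, and let*
$$1\le c\le\gamma\,\frac{\log m}{\log b},\qquad N\le\exp(m^\gamma),\qquad (w+2)h+2\le\sqrt N .$$
*There is a set $\mathcal G$ of at most $2^m$ edgeless graphs on $m$ vertices in $\mathbb R^2$ such that the following holds for every collection of at most $2^w$ tests. For some list of $N$ graphs from $\mathcal G$, every $(6,c)$-search tree for $d$ that has depth at most $h$ and uses these tests has more than $\frac12N^{b/8}$ leaves.*

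The threshold 6 only fixes the scale. Each test in our construction is determined by a bounded number of stored graphs and $\mathrm{poly}(m)$ further bits. On databases from $\mathcal G$, our trees thus have $w=\mathrm{poly}(m)$ and $h=\mathrm{poly}(m)\log N$. Hence, for $N$ between a sufficiently large power of $m$ and $\exp(m^\gamma)$, the best factor for such trees of polynomial size lies between $\Omega(\log m)$ and $O(\log m\log\log m)$.

These results remove the need to compare all pairs in a database, while still guaranteeing that no near-duplicate is missed. They are asymptotic: the exponents in $\mathrm{poly}(m)$ grow with $n$, the constants are large, and we report no experiments. The gap of $\log\log m$ remains open. Theorem 5.2 concerns decision trees and does not exclude better factors for other structures, such as randomized ones that sometimes miss a neighbor.

## REFERENCES

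A. Andoni, D. Croitoru, and M. Pătraşcu. Hardness of nearest neighbor under L-infinity. *FOCS*, 2008.

A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. *STOC*, 2018.

Anonymous. Complete and continuous representations of Euclidean graphs. Manuscript under double-blind review, n.d.

B. Bollobás, G. Kindler, I. Leader, and R. O'Donnell. Eliminating cycles in the discrete torus. *Algorithmica*, 50, 2008.

P. Bubenik and A. Wagner. Embeddings of persistence diagrams into Hilbert spaces. *Journal of Applied and Computational Topology*, 4, 2020.

M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

A. Efrat, A. Itai, and M. Katz. Geometry helps in bottleneck matching and related problems. *Algorithmica*, 31, 2001.

M. Farach-Colton and P. Indyk. Approximate nearest neighbor algorithms for Hausdorff metrics via embeddings. *FOCS*, 1999.

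B. T. Fasy, X. He, Z. Liu, S. Micka, D. L. Millman, and B. Zhu. Approximate nearest neighbors in the space of persistence diagrams. arXiv:1812.11257, 2018.

M. Goodrich, J. Mitchell, and M. Orletsky. Approximate geometric pattern matching under rigid motions. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 21, 1999.

A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 24, 2004.

P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences*, 63, 2001.

P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.

M. Laczkovich. Uniformly spread discrete sets in $\mathbb R^d$. *Journal of the London Mathematical Society*, 46, 1992.

T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 1989.

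K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

J. Sherman. Nearly maximum flows in nearly linear time. *FOCS*, 2013.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

D. Widdowson and V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. *CVPR*, 2023.

D. Williamson and D. Shmoys. *The Design of Approximation Algorithms*. Cambridge University Press, 2011.

## A PROOFS FOR SECTION 3 ON CLOUDS

In a graph with edge capacities, $\mathrm{cap}(\partial A)$ denotes the total capacity of the edges with exactly one end in $A$. We use the following published result.

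**Theorem A.1** (Räcke, 2008; see also Williamson & Shmoys, 2011, section 15.2). *Let $H$ be a connected graph on $\nu\ge2$ vertices with positive integer capacities. In deterministic polynomial time, one can compute trees $T_i$ and weights $\lambda_i\ge0$ with sum 1 that have the following properties.*

*The vertices of $H$ are distinct nodes of each $T_i$, and every other node is assigned a vertex of $H$. Each tree edge $e$ is assigned a path $P_e$ in $H$ between the vertices corresponding to its ends. Let $A_e$ be the set of vertices of $H$ on one side of $e$ in its tree. Then every edge $f$ of $H$ satisfies*
$$\sum_i\lambda_i\sum_{e\in T_i:\ f\in P_e}\mathrm{cap}(\partial A_e)\le K\,\mathrm{cap}(f),\qquad K=O(\log\nu).$$

**Lemma A.2** (few cuts control all cuts). *For a graph $H$ as above, possibly disconnected, one can compute in polynomial time a family $\mathcal A$ of vertex sets with the following property. If a signed measure $g$ on the vertices has $|g(A)|\le\mathrm{cap}(\partial A)$ for all $A\in\mathcal A$, then $|g(A)|\le K\,\mathrm{cap}(\partial A)$ for every vertex set $A$.*

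*Proof.* Let $\mathcal A$ consist of the components of $H$ and all sets $A_e$ given by Theorem A.1 for these components. Then $g$ has total zero on each component.

In each tree, the unique flow with divergence $g$ carries $|g(A_e)|\le\mathrm{cap}(\partial A_e)$ over the edge $e$. Send this flow along $P_e$ and average with the weights $\lambda_i$. The result is a flow in $H$ with divergence $g$ that uses at most $K$ times each capacity. Its net amount leaving any set $A$ is $g(A)$. □

**Proof of Theorem 3.3.** *Step 1: the family.* Put $\omega(y)=R(\{y\}^{+1})$. Join cells $y,y'$ at distance 1 by an edge of capacity $\omega(y)+\omega(y')$. The edges of positive capacity form a graph $H$ on at most $5^DM$ cells. Let $\mathcal A(R)$ be its family from Lemma A.2, so $K=O(\log M)$.

*Step 2: discrepancy is bounded by capacity.* Agreement with $R$ gives $X(\{y\})\le\omega(y)$ and $Y(\{y\})\le\omega(y)$. In particular, both clouds lie in the cells of $H$. For $A\in\mathcal A(R)$,
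$$X(A)-Y(A)\le Y(A^{+1}\setminus A)\le\sum_{y\in A^{+1}\setminus A}\omega(y)\le\mathrm{cap}(\partial A).$$
The same holds with $X,Y$ exchanged. Lemma A.2 now gives
$$|X(A)-Y(A)|\le K\,\mathrm{cap}(\partial A)\quad\text{for every }A\subset\mathbb Z^D.\tag{1}$$

*Step 3: capacity is bounded by nearby points.* Fix a nonempty set $A$. Let $Z[i,j]$ count the points of a cloud $Z$ in the cells at distances $i,\dots,j$ from $A$. Every edge leaving $A^{+j}$ joins cells at distances $j$ and $j+1$. Each cell has fewer than $3^D$ neighbors and lies in $3^D$ sets $\{y\}^{+1}$. Hence, for $j\ge3$ and $Z\in\{X,Y\}$,
$$\mathrm{cap}(\partial A^{+j})\le 9^DR[j-1,j+2]\le27^DZ[j-2,j+3].\tag{2}$$
The second inequality uses $R(\{y\})\le Z(\{y\}^{+1})$.

*Step 4: Hall's condition.* Put $q=\lceil27^DK\rceil$ and suppose that $X(A)>Y(A^{+12q})$. For $0\le j\le12q$, we then have
$$\Delta_j:=X(A^{+j})-Y(A^{+j})>X[1,j]+Y[j+1,12q].$$
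Let $\alpha=X[1,6q]$ and $\beta=Y[6q+1,12q]$. Then $\Delta_j>\beta$ for $j\le6q$, and $\Delta_j>\alpha$ for $j\ge6q$.

Divide the distances $1,\dots,6q$ into $q$ groups of six consecutive values. One group $j-2,\dots,j+3$ holds at most $\alpha/q$ points of $X$. For this $j$, inequalities (1) and (2) give
$$\beta<\Delta_j\le27^DK\alpha/q\le\alpha .$$
The same argument for $Y$ and the distances $6q+1,\dots,12q$ gives $\alpha<\beta$, a contradiction.

Thus $X(A)\le Y(A^{+12q})$ for all $A$. By Hall's theorem, some bijection $X\to Y$ moves every point by at most $12q$ cells. Therefore $W_\infty(X,Y)\le(12q+1)s$. □

By scaling, assume that $r=1$. For $0<\eta\le1/4$, a *good split* of a nonempty list $\mathcal D$ is a test together with nonempty sublists $\mathcal D_{\rm yes},\mathcal D_{\rm no}$ such that:

- for every query, the sublist selected by the test contains all members of $\mathcal D$ within distance 1;
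- both sublists have size at most $(1-\eta)|\mathcal D|$;
- $|\mathcal D_{\rm yes}|^{1+\rho}+|\mathcal D_{\rm no}|^{1+\rho}\le|\mathcal D|^{1+\rho}$.

**Lemma A.3** (splitting rule, after Indyk, 2001). *Let $f$ be a 1-Lipschitz function with a median $\mu$ on $\mathcal D$. Put $T=2\lceil\log_{1+\rho}\log_2(1/\eta)\rceil$. Either one of $T$ explicit threshold tests on $f$ gives a good split, or fewer than $2\eta|\mathcal D|$ members have $|f-\mu|>T$.*

*Proof.* Let $a_j$ be the fraction of members with $f>\mu+2j$, so $a_0\le1/2$. For $0\le j<T/2$, consider the test $f(Q)\le\mu+2j+1$ with the sublists $\{f\le\mu+2j+2\}$ and $\{f>\mu+2j\}$. Their relative sizes are $1-a_{j+1}$ and $a_j$. The split is good if $a_{j+1}\ge\max\{\eta,a_j^{1+\rho}\}$.

If no such split is good and $a_{T/2}\ge\eta$, then $a_{j+1}<a_j^{1+\rho}$ for all these $j$. This gives $a_{T/2}<2^{-(1+\rho)^{T/2}}\le\eta$, a contradiction. Apply the same argument to $-f$. □

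**Lemma A.4** (split or cluster). *There are $\eta=1/\mathrm{poly}(M)$ and $\Delta=O(\log M\log\log M)$ with the following property. For any nonempty list $\mathcal D$ of clouds of $M$ points, one can find in time $|\mathcal D|\,\mathrm{poly}(M)$ either a good split or at least $|\mathcal D|/2$ members at pairwise distances at most $\Delta$.*

*Proof.* If $g:\mathbb R^D\to\mathbb R$ is 1-Lipschitz, then the $k$-th smallest value of $g$ on a cloud is 1-Lipschitz for $W_\infty$. To *examine* $g$, apply Lemma A.3 to these $M$ functions on the whole list $\mathcal D$. If a good split appears, stop. Otherwise discard every cloud that differs from one of the $M$ medians by more than $T$.

The three rounds below use Lemma A.3 at most $\Phi=\mathrm{poly}(M)$ times, where $\Phi$ is known in advance. Set $\eta=1/(4\Phi)$, so that $T=O(\log\log M)$ and at least half of the clouds survive. Take cells of side $s=2T+1$.

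Suppose that we have examined the distance to the union of the cells of a set $A$. Then any two survivors $X,Y$ agree on $A$. Indeed, if $k=X(A)>0$, the $k$-th smallest distance is zero for $X$, hence less than $s$ for $Y$. Thus $Y(A^{+1})\ge k$.

*Round 1.* Examine the $D$ coordinates and fix a survivor. Every coordinate of a point in any survivor differs by less than $s$ from the same coordinate of some point in the fixed one. Hence all survivors lie in an explicit set $\Omega$ of at most $(3M)^D$ cells.

*Round 2.* Examine the distance to each cell of $\Omega$. Any two survivors now agree on every single cell, because cells outside $\Omega$ are empty. Choose a survivor $R$.

*Round 3.* Examine the distance to each nonempty set of $\mathcal A(R)$.

By Theorem 3.3, any two final survivors are at distance $O(s\log M)$. □

**Proof of Theorem 3.5.** Build the tree recursively by Lemma A.4, stopping at empty lists. A good split gives a node with its two sublists.

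For a cluster, choose a member $X_0$ and use the test $W_\infty(Q,X_0)\le\Delta+1$, which is decided by bipartite matching. If it holds, report the cluster, all of which lies within $2\Delta+1$ of $Q$. If it fails, no member of the cluster lies within distance 1 of $Q$. Both children receive the list with the cluster removed. This defines a $(1,2\Delta+1)$-search tree.

At both kinds of nodes, list sizes shrink by a factor of at most $1-\eta$, so the depth is $O(\eta^{-1}\log N)$. The sum of the $(1+\rho)$-th powers of the list sizes does not increase from a node to its children. Hence the lists at any one depth have total size at most $N^{1+\rho}$.

The construction therefore takes time $N^{1+\rho}\mathrm{poly}(M)\log N$. Using $\rho/2$ in place of $\rho$ absorbs the logarithm. Each test takes time $\mathrm{poly}(M)$, which gives the query bound. □

**Proof of Corollary 3.6.** Let $r=1$. To a diagram $P$, add $3M$ points at every site $(i,i)$ for $0\le i\le U$, and remove $|P|$ points from $(0,0)$. The resulting cloud $X(P)$ has $3M(U+1)$ points. A bijection $X(P)\to X(P')$ induces a matching of diagrams of no greater cost.

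Conversely, take a matching of diagrams of cost at most 1. Move the matched points of $P$ to their partners, and move the unmatched points of both diagrams to their nearest sites. Each cloud moves by at most $3/2$. The two results differ by relocating at most $2M$ points along the diagonal, so they are within distance 1 by Example 3.1. Thus $W_\infty(X(P),X(P'))\le4$. Apply Theorem 3.5 with the threshold 4. □

## B PROOFS FOR SECTION 4 ON EUCLIDEAN GRAPHS

Translate every graph so that the centroid of its vertices is the origin. For each tuple $p_1,\dots,p_{n-1}$ of vertices, with repetitions allowed, choose a positively oriented orthonormal basis $f_1,\dots,f_n$ such that
$$p_i\in\mathrm{span}(f_1,\dots,f_i)\quad\text{and}\quad\langle p_i,f_i\rangle\ge0\qquad(i<n).$$
The Gram–Schmidt process does this, with any fixed rule in degenerate cases. The graph written in this basis is a *position*. Every graph has at most $m^{n-1}$ positions.

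For a query $Q$, we use one *greedy position*, with a tuple $q_i$ and a basis $e_i$. Here $q_i$ is a vertex at the largest distance $h_i$ from $\mathrm{span}(e_1,\dots,e_{i-1})$. Define $h_n$ in the same way. Then $h_1\ge\dots\ge h_n$, and every vertex $q$ of $Q$ has $|\langle q,e_i\rangle|\le h_i$.

**Lemma B.1** (alignment). *If $d(Q,G)\le r$, then the greedy position of $Q$ is $(2\cdot5^{n-1}r)$-matched with some position of $G$.*

*Proof.* An $r$-matching moves the centroid by at most $r$. After rotating $G$ together with its bases, we may therefore assume that the centered graphs are $\delta$-matched, where $\delta=2r$. Let $p_i$ be the partner of $q_i$, and let $f_1,\dots,f_n$ be the basis of this tuple. Put $u_i=h_i|e_i-f_i|$ and $S_i=u_1+\dots+u_i$.

For $i<n$, let $\pi$ be the projection to the orthogonal complement of $f_1,\dots,f_{i-1}$. Then $\pi p_i=h_i'f_i$ with $h_i'\ge0$, and
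$$h_i'f_i-h_ie_i=\pi(p_i-q_i)+\sum_{j<i}\langle q_i,e_j\rangle\,\pi e_j-h_i\sum_{j<i}\langle e_i,f_j\rangle f_j .$$
For $j<i$, both $|\pi e_j|$ and $|\langle e_i,f_j\rangle|$ are at most $|e_j-f_j|$. So the right side has norm at most $\delta+2S_{i-1}$, which also bounds $|h_i'-h_i|$. Hence $u_i\le2\delta+4S_{i-1}$, and induction gives $S_{n-1}\le(5^{n-1}-1)\delta/2$.

The last vector of each basis is the generalized cross product of the others. By multilinearity, $|e_n-f_n|\le\sum_{j<n}|e_j-f_j|$, so $u_n\le S_{n-1}$.

The rotation $e_i\mapsto f_i$ moves every vertex of $Q$ by at most $S_n\le2S_{n-1}$. The original bijections thus match the two positions with displacement at most $\delta+2S_{n-1}\le5^{n-1}\delta$. □

**Proof of Theorem 4.2.** **(a)** First branch on the number of edges and treat each class separately. Put $r_0=2\cdot5^{n-1}r$. Let $c_0$ be the factor of Theorem 3.5 for $D=2n+1$ and $M=m+2|E|\le m^2$, and choose $\Lambda=2c_0r_0$.

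Encode a position as a cloud in $\mathbb R^{2n+1}$. Each vertex $p$ gives the point $(p,p,0)$. Each edge $pq$ gives the two points $(p,q,\Lambda)$ and $(q,p,\Lambda)$. Build the $(r_0,c_0)$-search tree on all positions of all stored graphs. There are at most $Nm^{n-1}$ of them. Query this tree with the greedy position of $Q$, and report the graphs whose positions are returned.

By Lemma B.1, every $G$ with $d(Q,G)\le r$ is reported.

Conversely, a returned cloud has a matching of cost at most $c_0r_0<\Lambda$ with the query cloud. This matching sends vertices to vertices and oriented edges to oriented edges. Forgetting orientations gives a 2-regular bipartite multigraph between the two edge sets, which contains a perfect matching. Hence $d(Q,G)\le\sqrt n\,c_0r_0$. Each graph is returned at most $m^{n-1}$ times, so the time bounds follow.

**(b)** Use each stored graph as a query. □

## C PROOFS FOR SECTION 5 ON LOWER BOUNDS

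In this appendix, $W_\infty$ uses the Euclidean norm of $\mathbb R^2$. The first lemma lets us work with multisets in a fixed position.

**Lemma C.1** (anchors). *For a finite family of planar clouds of $m-3\ge2$ points, there are edgeless graphs $G(X)$ on $m$ distinct vertices such that*
$$\tfrac12W_\infty(X,Y)-1\le d(G(X),G(Y))\le W_\infty(X,Y)+1 .$$

*Proof.* Let all clouds lie within distance $B>0$ of the origin. Add three *anchors* at distances $100B$, $200B$, $400B$ from the origin, in directions $120^\circ$ apart. The rigid distance $\delta$ between the enlarged clouds is at most $W_\infty(X,Y)\le2B$.

Consider an optimal motion $\tau$ and matching. The matching changes each distance to a nearest neighbor by at most $4B$. This distance is at most $2B$ for an original point, and within $B$ of the norm for an anchor. So each anchor is matched to itself.

The affine map $\tau-\mathrm{id}$ thus has norm at most $\delta$ at the anchors, hence on their triangle, which contains the clouds. Therefore $W_\infty(X,Y)\le2\delta$. Finally, make the points of each enlarged cloud distinct by moving them at most $1/2$. □

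### C.1 Fixed descriptors

**Lemma C.2** (large sets nearly contain a line). *Let $S\subset\{0,\dots,L\}^t$ have more than $L^t$ elements. Then some full axis-parallel line of this grid has all its points within distance 1 of $S$ in the maximum norm.*

*Proof.* Put $S_0=S$. Obtain $S_i$ from $S_{i-1}$ by adding all its grid neighbors in direction $i$. Every $S_i$ lies within distance 1 of $S$.

Suppose that no $S_i$ contains a full line. Each line in direction $i$ that meets $S_{i-1}$ has at most $L$ points of it and gains at least one more. So $|S_i|\ge\frac{L+1}{L}|S_{i-1}|$, and $|S_t|>(L+1)^t$, which is impossible. □

**Proof of Theorem 5.1.** Take an integer $L\ge8$ and put $t=\lceil(L+1)\ln(k(L+3))\rceil$. For $y\in\{0,\dots,L\}^t$, form a cloud consisting of:

- two *rails*, with the points $(0,j)$ and $(L,j)$ for $j=0,\dots,tL$;
- one *traveler* $(y_i,iL)$ for each $i=1,\dots,t$.

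Add a *spare* point at $(0,0)$ to get $X_0(y)$, or at $(L,0)$ to get $X_1(y)$.

These clouds have $O(L^2\log(kL))$ points. So we can take $L=\Omega(\sqrt{m/\log(km)})$ and pad all clouds to $m-3$ points by copies of $(0,0)$. If even $L=8$ does not fit, then $m=O(\log(km))$, and the theorem follows from the Lipschitz property by enlarging $C$. Write $G_0(y),G_1(y)$ for the graphs from Lemma C.1. On edgeless graphs, each $F_a$ is 1-Lipschitz for $d$.

*Every pair $G_0(y),G_1(y)$ is far apart.* Consider the left rail together with the travelers that have $y_i<L/2$. This set is at distance at least $L/2$ from all other occupied positions. It holds one more point of $X_0(y)$ than of $X_1(y)$. Hence $W_\infty(X_0(y),X_1(y))\ge L/2$, and
$$d(G_0(y),G_1(y))\ge L/4-1\ge L/8 .$$

*Some pair has close descriptors.* Color $y$ by an index $a$ that maximizes $|F_a(G_0(y))-F_a(G_1(y))|$, together with the integer $\lfloor F_a(G_0(y))\rfloor$. All graphs $G_0(y)$ are within $L+1$ of each other, so there are at most $k(L+3)$ colors. By the choice of $t$, some color class $S$ has more than $L^t$ elements.

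Let $y,y'$ be the ends of the line from Lemma C.2, with $y_i=0$ and $y_i'=L$. Choose $z,z'\in S$ within distance 1 of $y,y'$, respectively.

In $X_1(y)$, traveler $i$ is on the left rail and the spare point is on the right rail. In $X_0(y')$, these roles are exchanged, and all other points are the same. Example 3.1 on each rail gives $W_\infty(X_1(y),X_0(y'))\le1$.

It follows that $W_\infty(X_1(z),X_0(z'))\le3$, so $d(G_1(z),G_0(z'))\le4$. Since $z,z'$ have the same color,
$$|F_a(G_1(z))-F_a(G_0(z))|\le4+|F_a(G_0(z'))-F_a(G_0(z))|\le5 .$$
By the choice of $a$, all descriptors differ by at most 5 on the pair $G_0(z),G_1(z)$, whose distance is at least $L/8$. □

### C.2 Search trees

We construct a distribution of clouds in which two random clouds are far apart, although every set of clouds has a very large neighborhood of constant radius.

**The network.** Fix $b\ge36$ and an even $\ell\ge2$. Put $\Lambda=2\ell+1$ and $P=(2b)^\ell$. Draw the horizontal *rows* $[0,2^\ell\Lambda]\times\{i\Lambda\}$ for $0\le i<b^\ell$. Together they form the *block* of level 0.

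Divide a block of level $j<\ell$ into its left and right halves, and divide each half into $b$ equal groups of consecutive rows. This gives $b$ *left children* and $b$ *right children*. A block $v$ of level $j$ has $|v|=b^{\ell-j}$ rows. The $P$ blocks of level $\ell$ are segments of length $\Lambda$, called *wires*. Let $\mathcal T$ be the set of all other blocks, so that $\sum_{v\in\mathcal T}|v|<P$.

For $v\in\mathcal T$, draw the vertical segment $\mathrm{bar}(v)$ through the middle of $v$, from its lowest row to its highest. Draw two more bars through the left ends and the right ends of all rows. The bars are disjoint, and each wire joins two of them. The left ends of the rows of any block $v$ lie on a single bar $\mathrm{left}(v)$, and its right ends also lie on a single bar.

**The clouds.** Put one point at every integer point inside a wire, and $10P$ points at every integer point of a bar. Given $\xi\in[0,1]^{\mathcal T}$, relocate $\lfloor|v|\xi_v\rfloor$ points from the bottom of $\mathrm{left}(v)$ to the bottom of $\mathrm{bar}(v)$, for each $v\in\mathcal T$. Call the result $X(\xi)$.

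There are at most $2^P$ such clouds. Their common size is at most $60(\ell+1)P^2\le b^{4\ell}-3$. Adding the same number of further points at the origin does not affect the arguments below.

**Loads.** For $\delta\in[0,\infty)^{\mathcal T}$, define *loads* recursively. Wires have $\lambda_v=0$. For $v\in\mathcal T$, let $\bar\lambda_v$ be the larger of the mean load of its left children and the mean load of its right children. Put $\lambda_v=\delta_v+\bar\lambda_v$.

Call $\xi,\zeta\in[0,1]^{\mathcal T}$ *adjacent* if all loads of $\delta_v=|\xi_v-\zeta_v|$ are less than 3.

**Lemma C.3** (adjacent clouds are close). *If $\xi,\zeta$ are adjacent, then $W_\infty(X(\xi),X(\zeta))\le5$.*

*Proof.* We need to transfer $t_v=\lfloor|v|\zeta_v\rfloor-\lfloor|v|\xi_v\rfloor$ points from $\mathrm{left}(v)$ to $\mathrm{bar}(v)$ for every $v\in\mathcal T$. Let $\lambda_v$ now denote the loads of $\delta_v=|t_v|/|v|$. Rounding adds at most $\sum_{i\ge1}b^{-i}<1$ to any load, so all $\lambda_v<4$.

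We claim the following for every block $v$ and every real $\varphi$ with $|\varphi|\le(4-\lambda_v)|v|$. There is a flow of at most 4 on each wire of $v$ that performs the transfers of $v$ and its descendants, and also carries $\varphi$ from the left bar of $v$ to its right bar.

This is clear for a wire. For $v\in\mathcal T$, the left children must carry $\varphi+t_v$ in total, and the right children must carry $\varphi$. By induction, each group can carry any amount of absolute value at most
$$(4-\bar\lambda_v)|v|=(4-\lambda_v)|v|+|t_v| .$$
This proves the claim. Apply it to the root with $\varphi=0$. Demands and capacities are integers, so the flow can be chosen integral.

One unit of flow along a wire is realized by moving each of its points one step forward while a point enters from the bar behind. All wires can do this simultaneously. Four such moves, each of cost 1, give every bar its correct total.

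It remains to relocate at most $P+4P=5P$ points within their bars. Every site of a bar holds at least $9P-8\ge5P$ points. By Example 3.1, this costs at most 1. □

**Lemma C.4** (random clouds are far apart). *For independent uniform $\xi,\zeta\in[0,1]^{\mathcal T}$,*
$$\Pr\big[W_\infty(X(\xi),X(\zeta))<\ell/24-1\big]\le\ell\exp(-b^{\ell/2}/72).$$

*Proof.* Declare the root *active*. An active block $v\in\mathcal T$ activates its left children if $\zeta_v>\xi_v$, and its right children otherwise. There are $b^j$ active blocks of level $j$, and each row has exactly one active wire. For $j<\ell$, let $s_j$ be the mean of $\max\{\zeta_v-\xi_v,0\}$ over the active blocks of level $j$.

Cut each row at the midpoint of its active wire. An inactive block lies in the unchosen half of an active ancestor, so it is entirely on one side of the cut. The bar of an active block is on the right side if its left children are active, and on the left side otherwise. Hence no bar is cut.

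Let $U$ be the left part of the network. The relocation for $v$ changes the number of points in $U$ only when $v$ is active and $\zeta_v>\xi_v$. In that case it removes points from $U$. There are fewer than $b^\ell$ active blocks in $\mathcal T$, and each contributes a rounding error of at most 1. So the number of points of $X(\xi)$ in $U$ exceeds that of $X(\zeta)$ by at least
$$b^\ell\Big(\sum_js_j-1\Big).$$

Consider a matching of cost $\varepsilon<\Lambda/2$. The network consists of edges of a square grid with spacing $\Lambda$. Two of its points at distance less than $\Lambda/2$ lie on one grid edge, or on two edges within less than $\Lambda/2$ of their common end. Thus a matched pair can cross the cut only inside an active wire. At most $\varepsilon$ points leave $U$ along each such wire, so $\varepsilon\ge\sum_js_j-1$. This inequality also holds if $\varepsilon\ge\Lambda/2>\ell$.

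The active blocks of level $j$ depend only on earlier levels. Conditionally on those levels, $s_j$ is a mean of $b^j$ independent variables in $[0,1]$ with expectation $1/6$. Hoeffding's inequality gives $\Pr[s_j<1/12]\le\exp(-b^j/72)$. Take a union bound over the $\ell/2$ levels with $\ell/2\le j<\ell$. □

**Lemma C.5** (isoperimetric inequality). *Let $E\subset[0,1]^{\mathcal T}$ be measurable, and let $E^*$ be the set of points adjacent to some point of $E$. Then $\mathrm{vol}(E^*)\ge\mathrm{vol}(E)^{4/b}$.*

*Proof.* The set $E^*$ is open in the cube. Assume that $\mathrm{vol}(E)>0$ and let $\zeta$ be uniform on $E$. Reveal its coordinates one at a time, with children before parents. Let $u_v$ be the relative entropy of the conditional law of $\zeta_v$ with respect to the uniform law on $[0,1]$. By the chain rule,
$$\mathbb E\sum_vu_v=\ln\frac1{\mathrm{vol}(E)} .$$

In the same order, we construct a random point $\xi$ adjacent to $\zeta$. Put $\delta_v=|\xi_v-\zeta_v|$. When $v$ is reached, $\bar\lambda_v$ is known and is less than 3 by induction. Let $\kappa_v$ be the relative entropy of the law of $\xi_v$, given the whole past, with respect to the uniform law. Earlier coordinates of $\xi$ will depend only on earlier coordinates of $\zeta$ and on independent randomness. So conditioning on them does not change the conditional law of $\zeta_v$.

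The function $\psi(x)=x^2/(3-x)$ is nonnegative and convex on $[0,3)$. Hence
$$b\,\psi(\bar\lambda_v)\le\sum_{v'\text{ child of }v}\psi(\lambda_{v'}).\tag{3}$$
We choose $\xi_v$ so that $\lambda_v<3$ and
$$\psi(\lambda_v)+\tfrac b4\kappa_v\le b\,\psi(\bar\lambda_v)+u_v .\tag{4}$$

*Case $\bar\lambda_v\le1$.* Put $\xi_v=F(\zeta_v)$, where $F$ is the conditional distribution function of $\zeta_v$. It is continuous, so $\xi_v$ is conditionally uniform and $\kappa_v=0$. Pinsker's inequality gives $\delta_v\le\sup_x|F(x)-x|\le\sqrt{u_v/2}$. Since $\delta_v\le1$, we have $\lambda_v\le2$. Therefore
$$\psi(\lambda_v)\le\lambda_v^2\le2\bar\lambda_v^2+2\delta_v^2\le6\psi(\bar\lambda_v)+u_v .$$

*Case $\bar\lambda_v>1$.* Put $g=3-\bar\lambda_v$ and divide $[0,1]$ into $\lceil2/g\rceil$ equal intervals. Choose $\xi_v$ uniformly in the interval containing $\zeta_v$. Then $\delta_v\le g/2$, so $\lambda_v\le3-g/2$ and $\psi(\lambda_v)\le18/g$. The conditional density of $\xi_v$ is at most $\lceil2/g\rceil$, so $\kappa_v\le\ln\lceil2/g\rceil\le2/g$. As $b\ge36$,
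$$\psi(\lambda_v)+\tfrac b4\kappa_v\le\frac{18+b/2}{g}\le\frac bg\le b\,\psi(\bar\lambda_v).$$

Combine (3) and (4) and sum over $v\in\mathcal T$. The values of $\psi$ cancel, apart from a nonnegative term on the left for the root. This gives $\sum_v\kappa_v\le\frac4b\sum_vu_v$.

By the chain rule and convexity, the relative entropy of the law of $\xi$ with respect to volume is at most $\mathbb E\sum_v\kappa_v$. It is at least $\ln(1/\mathrm{vol}(E^*))$, because $\xi\in E^*$ almost surely. Hence $\ln(1/\mathrm{vol}(E^*))\le\frac4b\ln(1/\mathrm{vol}(E))$. □

**Proof of Theorem 5.2.** Let $\ell$ be the largest even integer with $b^{4\ell}\le m$. The assumptions give $\log_bm\ge c/\gamma\ge1/\gamma$. For small $\gamma$, it follows that
$$\ell\ge\tfrac18\log_bm\ge\frac{c}{8\gamma}\quad\text{and}\quad b^{\ell/2}\ge m^{1/16}.$$

Pad the clouds $X(\xi)$ at the origin to $m-3$ points. Let $\mathcal G$ consist of their graphs $G(\xi)$ from Lemma C.1, so $|\mathcal G|\le2^P\le2^m$. By Lemma C.3, adjacent parameters give graphs within distance 6.

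Choose the absolute constant $\gamma$ so small that the assumptions force
$$\ell/48-3/2>6c\quad\text{and}\quad\ell\exp(-m^{1/16}/72)\le\frac1{4N}.$$
By Lemmas C.1 and C.4, two independent random graphs $G(\xi),G(\zeta)$ are within distance $6c$ with probability at most $1/(4N)$.

Choose the database from $N$ independent uniform parameters. Call a query *far* if it is more than $6c$ away from every stored graph. By Markov's inequality, with probability at least $1/2$, the parameters of far queries have volume at least $1/2$.

Call a set of parameters a *region* if it is specified by the outcomes of at most $h$ allowed tests on $G(\xi)$. There are at most $2^{(w+2)h}$ regions, and they do not depend on the database. The probability that some region $E$ has $\mathrm{vol}(E^*)\ge N^{-1/2}$ while $E^*$ contains no stored parameter is at most
$$2^{(w+2)h}e^{-\sqrt N}\le e^{-2}<1/2 .$$
Fix a database for which far queries have volume at least $1/2$ and no such region exists.

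Consider a $(6,c)$-search tree for this database with $S$ leaves and depth at most $h$. Far queries must receive the empty answer. So some leaf with the empty answer has a region $E$ of volume at least $1/(2S)$.

No stored parameter lies in $E^*$, since otherwise a query reaching this leaf would have a stored graph within distance 6. Lemma C.5 now gives
$$(2S)^{-4/b}\le\mathrm{vol}(E^*)<N^{-1/2}.$$
Hence $S>\frac12N^{b/8}$. □
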